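\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\J}{\mathcal J}
\newcommand{\En}{\mathcal E}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\dk}{d_{\rm Kol}}
\newcommand{\dw}{d_{\rm W}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Optimal information inequalities for a class of\\ symmetric log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the best constants with which the square root of the generalized
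Fisher information distance bounds the total variation, Kolmogorov and
Wasserstein distances, for target densities $e^{-V}$ such that $V$ is even,
convex and $C^1$, and $V'$ is convex to the right of the origin. Each constant
is the $L^2$ norm, under the target, of one solution of the Stein equation.
For the standard Gaussian the best total variation constant is
$\frac12\sqrt{\log 2}$, in every dimension. For the uniform law on $[0,D]$ the
best Wasserstein constant is $D^2/\sqrt{120}$, a value left open by Guillin,
L\'eonard, Wang and Wu. We also show that, for the standard Gaussian on the
line, the best constant for the supremum distance between densities is $1/2$.
\end{abstract}

\section{Introduction}

Stein's density approach \cite{SDHR} encodes a density $p$ on the real line in
the operator $\mathcal T_pf=(fp)'/p$, and studies a test function $l$ through
the solution $f_l^p$ of $\mathcal T_pf=l-\E_p[l]$. Ley and Swan
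\cite[Theorem 3.1]{LS} used this operator to prove, under boundary conditions
on a second density $q$, that
\begin{equation}\label{eq:LS}
 d_{\mathcal H}(p,q):=\sup_{l\in\mathcal H}\big|\E_q[l]-\E_p[l]\big|
 \le \sup_{l\in\mathcal H}\sqrt{\E_q[(f_l^p)^2]}\;\sqrt{\J(p,q)},
\end{equation}
where $\J(p,q)=\E_q[(p'/p-q'/q)^2]$ is the \emph{generalized Fisher
information distance}. The factor in front of $\sqrt{\J}$ depends on $q$. The
usual remedy is to bound $f_l^p$ uniformly, which is in general wasteful.

We show that for many targets one may simply replace $\E_q$ by $\E_p$ in this
factor, and that the resulting constant is optimal. This holds for the total
variation, Kolmogorov and Wasserstein distances whenever $p=e^{-V}$, with $V$
even, convex and $C^1$, and $V'$ convex to the right of the origin. The
Gaussian, the uniform and the power exponential densities of exponent
$\alpha\ge2$ are of this kind. For the standard Gaussian $\phi$ we obtain
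\begin{equation*}
 \int|q-\phi|\le\sqrt{\log2}\,\sqrt{\J(\phi,q)}
 \qquad\text{and}\qquad
 \sup|q-\phi|\le\tfrac12\sqrt{\J(\phi,q)},
\end{equation*}
the second inequality by a separate argument. Both constants are optimal. To
our knowledge the best value available so far was $1$ in each case
\cite{GLWY,LS}. For the uniform law we determine a constant left open in
\cite[Example 3.5]{GLWW}. Symmetry and log-concavity alone do not suffice for
our conclusion (Remark \ref{rem:limits}), and we do not determine the optimal
constants for asymmetric targets.

Section \ref{sec:setting} introduces the targets and their constants.
Section \ref{sec:main} reviews the known inequalities and states the main
theorem, which is proved in Section \ref{sec:proof}. Section \ref{sec:app}
gives consequences in higher dimension and for diffusions. The supremum
distance is treated in the Appendix.

\section{The density approach for symmetric targets}\label{sec:setting}

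\begin{definition}
Let $\mathcal S$ be the collection of probability densities $p=e^{-V}$ on an
interval $S=(-b,b)$, $0<b\le\infty$, such that $V$ is even, convex and $C^1$,
and $V'$ is convex on $[0,b)$. We call $p\in\mathcal S$ \emph{regular} if
$b=\infty$, $V\in C^2(\R)$, $V''(0)>0$ and $V''$ is bounded.
\end{definition}

Even potentials with a convex derivative on the positive half-line were
singled out by Ellis, Monroe and Newman \cite{EMN} in their work on the GHS
inequality. For regular $p$ the condition says that $V''$ is a nondecreasing
function of $|x|$, so that
\begin{equation}\label{eq:Vprime}
 V''(0)\,x\le V'(x)\le V''(x)\,x\qquad(x\ge0).
\end{equation}

Fix $p\in\mathcal S$. We write $P$ for its distribution function,
$\bar P=1-P$, $\E_p[g]=\int gp$, and $\|\cdot\|$ for the norm of $L^2(p)$.
Inside an expectation $X$ denotes the identity map. The Stein solution is
\[
 f_l^p(x)=\frac1{p(x)}\int_{-b}^x(l-\E_p[l])\,p .
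\]
We shall need the \emph{Mills ratio} and the \emph{Stein kernel},
\[
 M(x)=\frac{\bar P(x)}{p(x)},\qquad \tau(x)=\frac1{p(x)}\int_x^bz\,p(z)\,dz .
\]
The kernel $\tau$ is even. By log-concavity $p(x+r)/p(x)$ is nonincreasing in
$x$ for $r\ge0$. Hence $M$ is nonincreasing and
\begin{equation}\label{eq:dom}
 M(|x|)\le\frac1{2p(0)},\qquad 0\le\tau(x)\le\frac{|x|+\E_p|X|}{2p(0)}.
\end{equation}

\begin{definition}
To $p\in\mathcal S$ we attach the two finite constants
\[
 A_p=\E_p[M(|X|)^2]=2\int_0^b\frac{\bar P^2}{p},\qquad B_p=\E_p[\tau^2].
\]
\end{definition}

For $l=\mathbb I_{(-\infty,0]}$ we have $f_l^p(x)=\frac12M(|x|)$, and for
$l(x)=x$ we have $f_l^p=-\tau$. Thus $\frac12\sqrt{A_p}$ and $\sqrt{B_p}$ are
the norms $\|f_l^p\|$ for these two test functions.

\begin{example}
The density $p(x)=ce^{-d|x|^\alpha}$ on $\R$ belongs to $\mathcal S$ for
$\alpha\ge2$. Write each tail integral as
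$\int_x^\infty g=x\int_1^\infty g(xs)\,ds$ and integrate first in $x$. This
gives
\begin{align*}
 A_p&=d^{-2/\alpha}\frac{\Gamma(3/\alpha)}{\Gamma(1/\alpha)}
 \int_1^\infty\!\!\int_1^\infty\frac{ds\,dt}{(s^\alpha+t^\alpha-1)^{3/\alpha}},\\
 B_p&=d^{-4/\alpha}\frac{\Gamma(5/\alpha)}{\Gamma(1/\alpha)}
 \int_1^\infty\!\!\int_1^\infty\frac{st\,ds\,dt}{(s^\alpha+t^\alpha-1)^{5/\alpha}}.
\end{align*}
For $\alpha=2$ the first double integral is
$\int_1^\infty\frac{ds}{s(s+1)}=\log2$. The Gaussian with variance $\sigma^2$
therefore has $A_p=\sigma^2\log2$, and $B_p=\sigma^4$ since $\tau=\sigma^2$.
\end{example}

\begin{example}\label{ex:unif}
The uniform density on $(-D/2,D/2)$ belongs to $\mathcal S$. Here
$M(x)=D/2-x$ and $\tau(x)=\frac12(D^2/4-x^2)$, so that $A_p=D^2/12$ and
$B_p=D^4/120$.
\end{example}

\begin{example}\label{ex:cos}
The class $\mathcal S$ contains the densities proportional to $(1-x^2)^\beta$
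on $(-1,1)$ for $\beta\ge0$, and to $\cos^{n-1}x$ on $(-\pi/2,\pi/2)$ for
$n\ge1$. For $p(x)=\frac12\cos x$ one finds $A_p=2\log2-1$.
\end{example}

\section{Optimal bounds in terms of the generalized Fisher information distance}
\label{sec:main}

Let $H^1(p)$ be the space of locally absolutely continuous $u$ on $S$ with
$u,u'\in L^2(p)$, and put $\En(u)=\E_p[(u')^2]$. For a density $q$ we set
\begin{equation}\label{eq:J}
 \J(p,q)=4\En(u)\quad\text{if }q=u^2p\text{ with }0\le u\in H^1(p),
\end{equation}
and $\J(p,q)=\infty$ otherwise. For densities $q$ on $S$ that are positive and
differentiable, this is the quantity in \eqref{eq:LS}. The distances $\dtv$,
$\dk$ and $\dw$ are the $d_{\mathcal H}$ for which $\mathcal H$ consists,
respectively, of the Borel functions with values in $[0,1]$, the indicators of
half-lines, and the $1$-Lipschitz functions. In particular
$\dtv(p,q)=\frac12\int|p-q|$.

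For the Gaussian target, bounds of the type \eqref{eq:LS} go back to Shimizu
\cite{Sh}. Johnson and Barron \cite[Lemma 1.6]{JB} sharpened the total
variation bound to $\dtv\le\sqrt{\J/2}$, which is also the value in \cite{LS}.
The strongest general results we know come from the theory of
transportation-information inequalities. Guillin, L\'eonard, Wu and Yao
\cite[Theorem 3.1 and Section 4]{GLWY} proved
\begin{equation}\label{eq:known}
 \dtv(p,q)\le\tfrac12\sqrt{c_P}\sqrt{\J(p,q)},\qquad
 \dw(p,q)\le\|\tau\|_\infty\sqrt{\J(p,q)},
\end{equation}
where $c_P$ is the best constant in the Poincar\'e inequality
${\rm Var}_p(u)\le c_P\En(u)$; see also \cite[Theorem 3.1]{GLWW}. Bounds with
leading term $\|f_l^p\|\sqrt\J$ are known as well, but they carry a remainder
of higher order in $\J$; see Lezaud \cite{Le}, Gao, Guillin and Wu \cite{GGW},
and \cite[(3.6)]{GLWW}.

The usual linearization shows that no constant can be smaller than
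$\|f_l^p\|$.

\begin{lemma}\label{lem:lower}
Let $p\in\mathcal S$ and let $l$ be bounded or Lipschitz. If
$|\E_q[l]-\E_p[l]|\le\kappa\sqrt{\J(p,q)}$ for all positive $C^1$ densities
$q$ on $S$ with $q/p$ bounded, then $\kappa\ge\|f_l^p\|$.
\end{lemma}

\begin{proof}
Take $g$ with $\E_p[g]=0$ and with $g'$ continuous and compactly supported in
$S$. For $q=(1+\varepsilon g)p$ we have
\[
 \E_q[l]-\E_p[l]=\varepsilon\E_p[g\,\mathcal T_pf_l^p]=-\varepsilon\E_p[f_l^pg'],
 \qquad \J(p,q)=\varepsilon^2\|g'\|^2+O(\varepsilon^3).
\]
Hence $|\E_p[f_l^pg']|\le\kappa\|g'\|$, and such functions $g'$ are dense in
$L^2(p)$.
\end{proof}

Our main result is that this lower bound, maximized over $l$, is the exact
constant.

\begin{theorem}\label{th:main}
Let $p\in\mathcal S$. For every density $q$,
\begin{equation}\label{eq:main}
 \dk(p,q)\le\dtv(p,q)\le\tfrac12\sqrt{A_p}\sqrt{\J(p,q)},\qquad
 \dw(p,q)\le\sqrt{B_p}\sqrt{\J(p,q)}.
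\end{equation}
For each of the three distances the constant is optimal, and
\begin{equation}\label{eq:exact}
 \sup_{q:\;0<\J(p,q)<\infty}\frac{d_{\mathcal H}(p,q)}{\sqrt{\J(p,q)}}
 =\sup_{l\in\mathcal H}\sqrt{\E_p[(f_l^p)^2]}.
\end{equation}
\end{theorem}

The total variation bound is strictly better than \eqref{eq:known} for every
$p\in\mathcal S$. Indeed, the odd function $g$ with $g'(x)=M(|x|)$ satisfies
$\E_p|g|=\En(g)=A_p$, so that $A_p^2<\E_p[g^2]\le c_PA_p$. The Wasserstein
bound is strictly better unless $\tau$ is constant, that is, unless $p$ is
Gaussian.

\begin{remark}\label{rem:limits}
The convexity of $V'$ cannot be dropped. For $p(x)=\frac12e^{-|x|}$ the
formula for $A_p$ gives $1$, whereas $q(x)=\varepsilon\phi(\varepsilon x)$ has
$\dtv\to1$ and $\J\to1$ as $\varepsilon\to0$. For $p(x)=ce^{-|x|^\alpha}$ with
$1\le\alpha<2$, the densities $q=\phi(\cdot-m)$ have $\dw\ge m$ and
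$\J=O(m^{2\alpha-2})$ as $m\to\infty$, so no finite Wasserstein constant
exists. We do not know the optimal total variation constant for $1<\alpha<2$.
\end{remark}

\begin{remark}
For $p(x)=ce^{-d|x|^\alpha}$ and centered $h$, the bound
$\E_q[(f_h^p)^2]\le2^{-2/\alpha}\|h\|_\infty^2$ is asserted in
\cite[Theorem 4.1]{LS}. It does not hold as stated. For $p=\phi$ and
$h={\rm sign}$, the left side tends to $\pi/2$ as $q$ concentrates at $0$.
Moreover, by scaling, no total variation constant can be independent of $d$.
This does not affect \eqref{eq:LS}, and we make no use of that bound.
\end{remark}

\section{Computing the constants}\label{sec:proof}

We first treat regular targets and two kinds of test functions, namely $x$ and
\[
 h_t=\mathbb I_{(t,\infty)}-\bar P(t),\qquad t\in\R .
\]
The general case will follow by approximation and rearrangement. Part (ii) of
the next lemma is a bound with remainder of the kind found in \cite{GGW,GLWW}.

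\begin{lemma}\label{lem:prelim}
Let $p$ be regular.

(i) If $u\in H^1(p)$, then $xu$ and $V'u$ are in $L^2(p)$. Every bounded
sequence in $H^1(p)$ has a subsequence that converges weakly in $H^1(p)$ and
strongly in $L^2((1+|x|)p)$.

(ii) There is $C<\infty$ such that, for all $t\in\R$ and all $u\in H^1(p)$
with $\|u\|=1$, we have $|\E_p[Xu^2]|\le C\sqrt{\En(u)}$ and
\[
 |\E_p[h_tu^2]|\le\sqrt{A_p\En(u)}+C\En(u),\qquad
 |\E_p[Xu^2]|\le2\sqrt{B_p\En(u)}+C\En(u).
\]
\end{lemma}

\begin{proof}
For compactly supported $u$, integration by parts gives
$\|V'u\|^2=\E_p[V''u^2+2V'uu']$. Hence
$\|V'u\|^2\le2\|V''\|_\infty\|u\|^2+4\En(u)$, and this extends to $H^1(p)$ by
density. With \eqref{eq:Vprime} and the Arzel\`a--Ascoli theorem on compact
intervals, it yields (i).

Let $h$ be $h_t$ or $x$. The corresponding solutions $f=f_h^p$ are
\[
 f_t(x)=-\frac{P(x\wedge t)\bar P(x\vee t)}{p(x)}\qquad\text{and}\qquad-\tau .
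\]
They are bounded, since $|f_t|\le M(0)$ and, by \eqref{eq:Vprime},
$\tau\le1/V''(0)$. Integration by parts gives the Stein identity of \cite{LS}
in the form $\E_p[hu^2]=-2\E_p[fuu']$, and the first bound follows. Write
$u=\E_p[u]+(u-\E_p[u])$ and use the Poincar\'e inequality, which holds with
$c_P\le1/V''(0)$. We get
\[
 |\E_p[hu^2]|\le2\|f\|\sqrt{\En(u)}+2\sqrt{c_P}\,\|f\|_\infty\En(u).
\]
It remains to see that $\|f_t\|^2\le\|f_0\|^2=A_p/4$. The function
$t\mapsto\|f_t\|^2$ is even, and its derivative is
\[
 2p(t)P(t)\bar P(t)\big(\E_p[M^2\mid X>t]-\E_p[M^2\mid X>-t]\big).
\]
This is nonpositive for $t\ge0$ because $M$ is nonincreasing.
\end{proof}

The next two theorems remove the remainders. For half-lines we show that a
failure of the inequality would produce an extremal pair $(u,t)$. We then
exclude such a pair by comparing the two sides of $t$ at points where $pu'$
takes equal values.

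\begin{theorem}\label{th:half}
Let $p$ be regular. Then $(\E_p[h_tu^2])^2\le A_p\En(u)$ for all $t\in\R$ and
all $u\in H^1(p)$ with $\|u\|=1$.
\end{theorem}

\begin{proof}
Put $\delta=\E_p[h_tu^2]=\int_t^\infty(u^2-1)p$. Let $K$ be the supremum of
$\delta^2/\En(u)$ over $t$ and over nonconstant $u\ge0$ with $\|u\|=1$. Since
$\En(|u|)=\En(u)$, it suffices to prove $K\le A_p$. Suppose that $K>A_p$.

\step{Step 1: an extremal pair.}
Along a maximizing sequence $(u_n,t_n)$, the energies $\En(u_n)$ are bounded
above because $|\delta_n|\le1$, and bounded away from zero by Lemma
\ref{lem:prelim}(ii). So $K<\infty$ and $|\delta_n|$ stays away from zero.
Pass to a subsequence as in Lemma \ref{lem:prelim}(i). Then $t_n$ is bounded,
since $|t_n|\to\infty$ would force $\delta_n\to0$. By lower semicontinuity of
$\En$, the supremum is attained at some $(u,t)$. Reflecting if necessary, we
assume $\delta>0$.

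Optimality in $t$ gives $u(t)=1$. The functional
$v\mapsto K\En(v)\|v\|^2-(\E_p[h_tv^2])^2$ is nonnegative on $H^1(p)$ and
vanishes at $u$. Set $y=pu'$, $a=\bar P(t)$ and $\lambda=2\delta/K$, so that
$\En(u)=\lambda\delta/2$. The first variation gives
$y'=\lambda(\delta/2-h_t)up$. In other words $y'=\lambda_-up$ on
$(-\infty,t)$ and $y'=-\lambda_+up$ on $(t,\infty)$, where
\begin{equation}\label{eq:lpm}
 \lambda_-=\lambda(a+\delta/2),\qquad\lambda_+=\lambda(1-a-\delta/2).
\end{equation}
Both numbers are positive, since $a+\delta=\int_t^\infty u^2p\le1$. The
function $u$ is $C^1$. It is positive, because at a zero $u'$ would vanish
too, and then $u\equiv0$ by uniqueness. As $y'$ is integrable, $y$ has limits
at $\pm\infty$, and they vanish because $\int y^2/p<\infty$. Thus
\begin{equation}\label{eq:y}
 y(x)=\lambda_-\int_{-\infty}^xup\quad(x\le t),\qquad
 y(x)=\lambda_+\int_x^\infty up\quad(x\ge t).
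\end{equation}
In particular $u'>0$, and $y$ is strictly increasing to the left of $t$ and
strictly decreasing to the right.

\step{Step 2: $t>0$, and $y(x)>y(-x)$ for $x\ge t$.}
Recall that if $g_1,g_2$ are positive and integrable and $g_1/g_2$ is
nondecreasing, then so is $r\mapsto\int_r^\infty g_1\big/\int_r^\infty g_2$.

Suppose $t\le0$. The logarithmic derivative of $r\mapsto p(t+r)/p(t-r)$ is
$V'(r-t)-V'(r+t)\ge0$. As $u$ is increasing, \eqref{eq:y} shows that
$y(t+r)/y(t-r)$ is nondecreasing in $r\ge0$, hence at least $1$. Also
$M(r+t)\ge M(r-t)$. Since $u(t)=1$, Fubini's theorem gives
\[
 \E_p[u]-1=\int_0^\infty\big(y(t+r)M(r+t)-y(t-r)M(r-t)\big)\,dr\ge0 .
\]
This is impossible, as $u$ is nonconstant and $\|u\|=1$. So $t>0$.

Next, $(up)(x)/(up)(-x)=u(x)/u(-x)$ is increasing. By \eqref{eq:y} the ratio
$y(x)/y(-x)$ is nondecreasing on $[t,\infty)$, and it exceeds $1$ at $x=t$.

\step{Step 3: the shape of $w=u'/u$.}
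From now on upper signs refer to $[t,\infty)$ and lower signs to
$(-\infty,t]$, with one-sided derivatives at $t$. With $q=u^2p$ we have
\[
 w'=\mp\lambda_\pm+V'w-w^2,\qquad (qw')'=V''wq>0 .
\]
By Lemma \ref{lem:prelim}(i), $qw'=(\mp\lambda_\pm u^2+V'uu'-(u')^2)p$ is
integrable. Being monotone on each half-line, it tends to $0$ at $\pm\infty$.
Therefore $w'>0$ on the left half-line and $w'<0$ on the right one. In
particular $0<w\le w(t)$.

\step{Step 4: comparing the two sides.}
For $\theta\ge0$ define $x_-(\theta)\le t\le x_+(\theta)$ by
$y(x_\pm)=y(t)e^{-\theta}$. By Step 2, $y(-x_+)<y(x_+)=y(x_-)$. Hence
$-x_+<x_-\le x_+$, and $V''(x_-)\le V''(x_+)$. By Step 3 the functions
$k_\pm=(V''-w')(x_\pm)$ then satisfy
\begin{equation}\label{eq:k}
 k_-<V''(x_-)\le V''(x_+)<k_+ .
\end{equation}
Let $\psi_\pm=\lambda_\pm/w(x_\pm)$, and denote $\theta$-derivatives by a dot.
Since $y'/y=\mp\lambda_\pm/w$, we have
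\begin{equation}\label{eq:psi}
 \dot x_\pm=\pm\frac1{\psi_\pm},\qquad
 e^{-\theta}\psi_\pm=\frac{\lambda_\pm}{y(t)}(up)(x_\pm).
\end{equation}
Differentiating the second identity twice gives
\begin{equation}\label{eq:ode}
 \dot\psi_\pm=\psi_\pm\mp(V'-w)(x_\pm),\qquad
 \ddot\psi_\pm=\dot\psi_\pm-\frac{k_\pm}{\psi_\pm}.
\end{equation}
As $w$ is bounded, so is $\dot x_\pm$, and thus $(V'-w)(x_\pm)=O(1+\theta)$.
Also $e^{-\theta}\psi_\pm\to0$, because $up$ and $(up)'$ are integrable.
Integrating the first equation of \eqref{eq:ode} from infinity, we find that
$\psi_\pm$ and $\dot\psi_\pm$ are $O(1+\theta)$.

Now set $\rho=\psi_+/\psi_-$ and
\[
 W=e^{-\theta}(\dot\psi_+\psi_--\psi_+\dot\psi_-)=e^{-\theta}\psi_-^2\dot\rho .
\]
Then $W\to0$ at infinity, and $\dot W=e^{-\theta}(k_-\rho-k_+/\rho)$ by
\eqref{eq:ode}. By \eqref{eq:k}, $\dot W<0$ wherever $\rho\le1$. If $\rho\le1$
and $W\le0$ at some point, then $W$ and $\rho$ decrease strictly from that
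point on, which contradicts $W\to0$. So $\dot\rho>0$ wherever $\rho\le1$.
Consequently, for every level $c\le1$,
\begin{equation}\label{eq:cross}
 \rho(\theta_0)\ge c\quad\Longrightarrow\quad
 \rho(\theta)>c\ \text{ for all }\theta>\theta_0 .
\end{equation}

\step{Step 5: the contradiction.}
Let $s_\pm=\pm\log u(x_\pm)$ and $\rho_0=\rho(0)=\lambda_+/\lambda_-$. Then
$s_\pm(0)=0$ and $\dot s_\pm=\lambda_\pm/\psi_\pm^2>0$, so that
\begin{equation}\label{eq:ratio}
 \dot s_+/\dot s_-=\rho_0/\rho^2 .
\end{equation}
Write $\langle g\rangle=\int_0^\infty g(\theta)e^{-\theta}d\theta$. By
\eqref{eq:psi}, $e^{-\theta}d\theta=\lambda_\pm\,up\,|dx|/y(t)$ on each
half-line. Hence $\langle\sinh s_\pm\rangle=\lambda_\pm\delta/(2y(t))$, while
\[
 \langle\cosh s_+\rangle=\frac{\lambda_+(a+\delta/2)}{y(t)},\qquad
 \langle\cosh s_-\rangle=\frac{\lambda_-(1-a-\delta/2)}{y(t)} .
\]
In view of \eqref{eq:lpm},
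\begin{equation}\label{eq:two}
 \langle\cosh s_+\rangle=\langle\cosh s_-\rangle,\qquad
 \langle\sinh s_+\rangle=\rho_0\langle\sinh s_-\rangle .
\end{equation}

Suppose first that $\rho_0\ge1$. By \eqref{eq:cross} and \eqref{eq:ratio},
$s_+<\rho_0s_-$ for $\theta>0$. The convexity of $\xi\mapsto e^{-\xi s_+}$ on
$[-1,1]$ gives
\[
 \cosh s_--\sinh s_-=e^{-s_-}<e^{-s_+/\rho_0}\le\cosh s_+-\rho_0^{-1}\sinh s_+ .
\]
But the two extreme members have the same average by \eqref{eq:two}.

Suppose now that $\rho_0<1$. Apply \eqref{eq:cross} with
$c=\sqrt{\rho_0}>\rho(0)$. By \eqref{eq:ratio}, $s_+-s_-$ increases strictly
until $\rho$ reaches $c$, and decreases strictly afterwards. It cannot stay
positive, by the first identity in \eqref{eq:two}. So there is
$\theta_1\in(0,\infty)$ such that $s_+>s_-$ on $(0,\theta_1)$ and $s_+<s_-$ on
$(\theta_1,\infty)$. Put $\gamma=\tanh s_+(\theta_1)>0$. As $s_++s_-$ is
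increasing, we have for all $\theta$
\[
 \cosh s_+-\cosh s_-=\tanh\Big(\frac{s_++s_-}2\Big)(\sinh s_+-\sinh s_-)
 \le\gamma(\sinh s_+-\sinh s_-).
\]
Averaging and using \eqref{eq:two} gives
$0\le\gamma(\rho_0-1)\langle\sinh s_-\rangle<0$.

Both cases are impossible, so $K\le A_p$.
\end{proof}

For the test function $x$ we use the dual formulation by a principal
eigenvalue, as in \cite[Section 2]{GLWY}. The point is to prove a differential
inequality for this eigenvalue, which is then integrated in the manner of
Herbst's argument.

\begin{theorem}\label{th:mean}
Let $p$ be regular. Then $(\E_p[Xu^2])^2\le4B_p\En(u)$ for all $u\in H^1(p)$
with $\|u\|=1$.
\end{theorem}

\begin{proof}
For $\lambda>0$ let
$\Lambda(\lambda)=\sup\{\lambda\E_p[Xu^2]-\En(u):\|u\|=1\}$. By reflection and
optimization in $\lambda$, it suffices to prove
$\Lambda(\lambda)\le B_p\lambda^2$. By Lemma \ref{lem:prelim}, the convex
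function $\Lambda$ is finite and the supremum is attained at some $u\ge0$. Fix
$\lambda$ and such a $u$, and put $y=pu'$, $w=u'/u$ and $q=u^2p$. The first
variation gives
\begin{equation}\label{eq:EL}
 y'=(\Lambda-\lambda x)up .
\end{equation}
As in the previous proof, $u>0$ and $y(\pm\infty)=0$. Since $y'$ changes sign
once, from positive to negative, we have $y>0$ and $w>0$. Moreover
\begin{equation}\label{eq:ric}
 w'=\Lambda-\lambda x+V'w-w^2,\qquad(qw')'=(V''w-\lambda)q .
\end{equation}
Both $qw'$ and its derivative are integrable, so $qw'\to0$ at $\pm\infty$.

\step{Step 1: $w$ is bounded and $\Lambda=\E_p[w^2]$.}
Suppose $w(x_0)>\lambda/V''(0)$. If $w'(x_0)\ge0$, then by \eqref{eq:ric} both
$qw'$ and $w$ increase strictly on $[x_0,\infty)$, contradicting $qw'\to0$. If
$w'(x_0)<0$, the same argument applies to the left of $x_0$. So
$w\le\lambda/V''(0)$. Integrating $(pw)'=(\Lambda-\lambda x-w^2)p$ over $\R$
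now gives $\Lambda=\E_p[w^2]$.

\step{Step 2: $w'\le0$ on $[0,\infty)$.}
We first claim that
\begin{equation}\label{eq:claim}
 x_0\ge0,\ w'(x_0)>0\quad\Longrightarrow\quad
 w'>0\ \text{ and }\ V''w<\lambda\ \text{ on }[0,x_0].
\end{equation}
Indeed, as $qw'\to0$, there is $x_1>x_0$ at which $qw'>0$ and $(qw')'<0$. Move
from $x_1$ towards $0$. As long as $w'>0$, the product $V''w$ decreases and so
stays below $\lambda$, and hence $qw'$ grows. Thus $w'$ cannot vanish on
$[0,x_1]$, which proves \eqref{eq:claim}. The second equation in
\eqref{eq:ric} is preserved when $w$ and $q$ are reflected. So, in the same
way, $w'(x_0)<0$ with $x_0\le0$ implies $w'(0)<0$.

Suppose that $\{x\ge0:w'(x)>0\}$ is not empty. By \eqref{eq:claim} it is an
interval $[0,x_*)$ with $x_*\le\infty$. On this interval
$V'w-\lambda x\le x(V''w-\lambda)\le0$ by \eqref{eq:Vprime}, so that
$w^2\le\Lambda-w'<\Lambda$. Furthermore $w$ is nonincreasing beyond $x_*$, and
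it is nondecreasing on $(-\infty,0]$ because $w'(0)>0$. Hence $w^2\le\Lambda$
everywhere, strictly so near $0$. This contradicts Step 1.

\step{Step 3: $w(x)\le w(-x)$ for $x\ge0$.}
The function $F(x)=p(x)(w(x)-w(-x))$ vanishes at $0$ and at infinity, and
\[
 F'(x)=\big(2\Lambda-w(x)^2-w(-x)^2\big)p(x).
\]
Let $(x_0,x_1)\subset(0,\infty)$ be a maximal interval on which $F>0$. Then
$F(x_0)=0$ and $F'(x_0)\ge0$, so $w(x_0)^2\le\Lambda$. By Step 2,
$0<w(-x)<w(x)\le w(x_0)$ on this interval. Hence $F'>0$ there, and $F$ cannot
return to $0$ at $x_1$. No such interval exists.

\step{Step 4: $\En(u)\le\Lambda$.}
The function $y(x)-y(-x)$ vanishes at $0$ and at infinity. By \eqref{eq:EL}
its derivative has the sign of
\[
 \Lambda-\lambda x\,\frac{u(x)-u(-x)}{u(x)+u(-x)},
\]
which is decreasing in $x\ge0$. So $u'(x)\ge u'(-x)>0$ for $x\ge0$, and
$G(x)=u(x)^2+u(-x)^2-2$ is nondecreasing on $[0,\infty)$. Since
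$\int_0^\infty Gp=0$, we have $G(0)\le0$, and therefore $u\le1$ on
$(-\infty,0]$. By Steps 1 and 3,
\[
 \En(u)-\Lambda=\int_\R w^2(u^2-1)p\le\int_0^\infty w^2Gp\le0 .
\]
The last inequality is Chebyshev's integral inequality, as $w^2$ is
nonincreasing and $G$ is nondecreasing with zero mean.

\step{Step 5: conclusion.}
Wherever $\Lambda$ is differentiable, $\Lambda'(\lambda)=\E_p[Xu^2]$, and so
$\lambda\Lambda'=\Lambda+\En(u)\le2\Lambda$. As $\Lambda$ is locally
Lipschitz, $\Lambda(\lambda)/\lambda^2$ is nonincreasing. Lemma
\ref{lem:prelim}(ii) gives $\Lambda(\lambda)\le B_p\lambda^2/(1-C\lambda)$ for
$\lambda<1/C$. Hence $\Lambda(\lambda)\le B_p\lambda^2$ for all $\lambda>0$.
\end{proof}

\begin{lemma}\label{lem:approx}
For bounded Lipschitz $u$, the conclusions of Theorems \ref{th:half} and
\ref{th:mean} hold for every $p\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $V''$ denote the right derivative of $V'$ on $[0,b)$, extended by
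$+\infty$ on $[b,\infty)$. It is nonnegative and nondecreasing. Define $V_n$
by $V_n(0)=V(0)$, $V_n'(0)=0$ and
\[
 V_n''(x)=\frac1n+n\int_{|x|}^{|x|+1/n}\min(V''(z),n)\,dz .
\]
The densities $p_n$ proportional to $e^{-V_n}$ are regular. We have $V_n\to V$
on $S$ and $V_n(x)\to\infty$ for $|x|>b$. By convexity,
$e^{-V_n(x)}\le Ce^{-|x|/C}$ for some $C$ and all large $n$, so that
$p_n\to p$ almost everywhere. Dominated convergence and \eqref{eq:dom} give
$A_{p_n}\to A_p$ and $B_{p_n}\to B_p$. Extend $u$ to a bounded Lipschitz
function on $\R$, normalize it in $L^2(p_n)$, and pass to the limit in the
inequalities for $p_n$.
\end{proof}

It remains to reach arbitrary test functions. We use the classical
P\'olya--Szeg\H o rearrangement (see Ehrhard \cite{Eh} for the Gaussian case),
which works equally well in higher dimension. Let $\Omega$ be an open interval
or a complete connected Riemannian manifold, and let $\mu$ be a probability
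measure on $\Omega$ with a positive continuous density. As in \eqref{eq:J},
put $\J(\mu,\nu)=4\int|\nabla u|^2d\mu$ if $\nu=u^2\mu$ with
$0\le u\in W^{1,2}_{\rm loc}$, and $\J(\mu,\nu)=\infty$ otherwise. Let
$\mu^+(E)=\liminf_{\varepsilon\downarrow0}\mu(E^\varepsilon\setminus E)/\varepsilon$,
where $E^\varepsilon$ is the $\varepsilon$-neighborhood of $E$.

\begin{theorem}\label{th:comp}
Let $p\in\mathcal S$, and suppose that
\begin{equation}\label{eq:iso}
 \mu^+(E)\ge p\big(P^{-1}(\mu(E))\big)\quad
 \text{for all Borel sets $E$ with }0<\mu(E)<1 .
\end{equation}
Then, for every probability measure $\nu$ on $\Omega$,
\[
 \dtv(\mu,\nu)\le\tfrac12\sqrt{A_p}\sqrt{\J(\mu,\nu)},\qquad
 \dw(\mu,\nu)\le\sqrt{B_p}\sqrt{\J(\mu,\nu)} .
\]
\end{theorem}

\begin{proof}
For a bounded Lipschitz $g$ on $\Omega$, let $g^*$ be a nondecreasing function
on $S$ whose law under $p$ is that of $g$ under $\mu$. For $x<x'$ in $S$, the
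set $E=\{g^*(x)<g<g^*(x')\}$ has $\mu(E)\le P(x')-P(x)$. The co-area
inequality \cite{BH} states that $\int|\nabla f|\,d\mu\ge\int\mu^+(f>z)\,dz$
for Lipschitz $f$. Apply it to $g$ truncated at the levels $g^*(x)$ and
$g^*(x')$. By \eqref{eq:iso} and the symmetry of $p$,
\[
 \big(g^*(x')-g^*(x)\big)\min_{[x,x']}p\le\int_E|\nabla g|\,d\mu .
\]
Thus $g^*$ is locally Lipschitz, and letting $x'\downarrow x$ shows that
${\rm Lip}(g^*)\le{\rm Lip}(g)$. If we first apply the Cauchy--Schwarz
inequality on the right, we obtain $((g^*)')^2p\le N'$ almost everywhere,
where $N(x)=\int_{\{g\le g^*(x)\}}|\nabla g|^2d\mu$ is nondecreasing. Hence
$\En(g^*)\le\int|\nabla g|^2d\mu$.

Let $\nu=u^2\mu$ with $\J(\mu,\nu)<\infty$. We may assume that $u\ge0$ is
bounded and Lipschitz. Indeed, such functions approximate $u$ in the norm of
$H^1(\mu)$: truncate $u$, cut it off (or, on an interval, freeze it outside a
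compact subinterval), mollify and normalize. Since $u^*$ is nondecreasing,
Lemma \ref{lem:approx} gives
\[
 \dtv(\mu,\nu)=\E_p\big[((u^*)^2-1)_+\big]=\sup_t\E_p[h_t(u^*)^2]
 \le\sqrt{A_p\En(u^*)} .
\]
For $\dw$ it suffices, by truncation, to consider bounded $1$-Lipschitz $l$.
Then
\[
 \int l\,(u^2-1)\,d\mu\le\E_p\big[l^*((u^*)^2-1)\big]\le\E_p[X(u^*)^2]
 \le2\sqrt{B_p\En(u^*)} .
\]
The first inequality is that of Hardy and Littlewood. The second is
Chebyshev's, since $x-l^*(x)$ and $(u^*)^2$ are both nondecreasing. The third
is Lemma \ref{lem:approx}. Finally $4\En(u^*)\le\J(\mu,\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
For a log-concave measure on the line, the boundary measure among sets of
given mass is minimized by a half-line \cite{Bo}. As $p$ is symmetric,
\eqref{eq:iso} therefore holds for $\mu=p\,dx$ on $S$, and Theorem
\ref{th:comp} gives \eqref{eq:main}. By Lemma \ref{lem:lower}, the left side
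of \eqref{eq:exact} is at least the right side. The choices
$l=\mathbb I_{(-\infty,0]}$ and $l(x)=x$ show that the right side is at least
the constant in \eqref{eq:main}. The three quantities thus coincide.
\end{proof}

\section{Applications}\label{sec:app}

We begin with the uniform law on $[0,D]$. Guillin, L\'eonard, Wang and Wu
\cite[Example 3.5]{GLWW} placed its best Wasserstein constant between $D^2/12$
and $D^2/8$, and left the exact value open. Example \ref{ex:unif} provides it.

\begin{corollary}\label{cor:unif}
If $p$ is uniform on $[0,D]$, then for every density $q$
\[
 \dw(p,q)\le\frac{D^2}{\sqrt{120}}\sqrt{\J(p,q)},\qquad
 \dtv(p,q)\le\frac{D}{\sqrt{48}}\sqrt{\J(p,q)},
\]
and both constants are optimal.
\end{corollary}

Theorem \ref{th:comp} carries the one-dimensional constants to higher
dimension.

\begin{corollary}\label{cor:dim}
(i) Let $\mu=e^{-U}dx$ be a probability measure on $\R^n$, with $U$ smooth and
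$\nabla^2U\ge\sigma^{-2}{\rm Id}$. Then, for all $\nu$,
\[
 \dtv(\mu,\nu)\le\frac{\sqrt{\log2}}2\,\sigma\sqrt{\J(\mu,\nu)} .
\]
For every $n$ the constant is optimal when $\mu=\mathcal N(0,\sigma^2{\rm Id})$.

(ii) Let $\mu$ be the normalized volume of a closed connected manifold of
dimension $n\ge2$ with Ricci curvature at least $n-1$. Then both bounds of
Theorem \ref{th:comp} hold with $p$ proportional to $\cos^{n-1}x$ on
$(-\pi/2,\pi/2)$, and both are optimal on the unit sphere.
\end{corollary}

\begin{proof}
In (i), inequality \eqref{eq:iso} with $p$ the density of
$\mathcal N(0,\sigma^2)$ is the theorem of Bakry and Ledoux \cite{BL}. In (ii)
it is the L\'evy--Gromov inequality \cite[Appendix C]{Gr}. Optimality follows
from Theorem \ref{th:main}, on taking $d\nu/d\mu$ and the test functions to
depend only on the first coordinate, respectively on the latitude.
\end{proof}

In particular, let $Y$ be a real random variable with variance $\sigma^2$ and
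finite Fisher information $I(Y)$, and let $Z$ be Gaussian with the same mean
and variance. Then $\J=I(Y)-\sigma^{-2}$, so that
\[
 \dtv(Y,Z)\le\frac{\sqrt{\log2}}2\sqrt{\sigma^2I(Y)-1},\qquad
 \frac{\sqrt{\log2}}2=0.4162\ldots
\]

Our inequalities also give sharp Hoeffding bounds. Let $(X_s)$ be a reversible
ergodic diffusion with invariant law $\mu$ and Dirichlet form
$\int|\nabla u|^2d\mu$, and let $d_{\mathcal H}$ be $\dtv$ or $\dw$. By
\cite[Theorem 2.2 and Corollary 2.4]{GLWY}, the inequality
$d_{\mathcal H}(\mu,\cdot)\le\kappa\sqrt{\J(\mu,\cdot)}$ holds if and only if
\[
 {\rm P}_\beta\Big(\frac1T\int_0^Tl(X_s)\,ds\ge\int l\,d\mu+r\Big)
 \le\Big\|\frac{d\beta}{d\mu}\Big\|_{L^2(\mu)}e^{-Tr^2/(4\kappa^2)}
\]
for all $l\in\mathcal H$, all $r,T>0$ and all initial laws $\beta\ll\mu$. For
the Ornstein--Uhlenbeck process $dX_s=-X_s\,ds+\sqrt2\,dB_s$ and $0\le l\le1$,
the optimal exponent of this form is thus $Tr^2/\log2$, where \eqref{eq:known}
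gives $Tr^2$. For reflected Brownian motion on $[0,D]$ with generator
$d^2/dx^2$ and $1$-Lipschitz $l$, it is $30\,Tr^2/D^4$, where \eqref{eq:known}
gives $16\,Tr^2/D^4$.

The last distance considered in \cite{LS} is the supremum distance between
densities. For the standard Gaussian, Shimizu \cite{Sh} obtained the constant
$1+\sqrt{6/\pi}$, and Ley and Swan lowered it to $1$. Here the optimal
constant is approached by densities far from the target, so a different proof
is needed. It is given in the Appendix.

\begin{theorem}\label{th:sup}
For every continuous density $q$ on $\R$,
\[
 \sup_{x\in\R}|q(x)-\phi(x)|\le\tfrac12\sqrt{\J(\phi,q)},
\]
and the constant $\frac12$ is optimal.
\end{theorem}

\appendix

\section{The optimal bound for the supremum norm}

We prove Theorem \ref{th:sup}. The densities
$q(x)=\frac\lambda2e^{-\lambda|x|}$ have $q(0)=\lambda/2$ and
$\J(\phi,q)=\lambda^2-2+2\lambda^{-2}$. Letting $\lambda\to\infty$ shows that
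no constant below $\frac12$ is possible.

Now let $q=u^2\phi$ with $u\ge0$ and
$0<\eta:=\sqrt{\En(u)}=\frac12\sqrt{\J(\phi,q)}<\infty$. Expand
$u=\sum_kc_kH_k$ in orthonormal Hermite polynomials, so that $\sum c_k^2=1$
and $\sum kc_k^2=\eta^2$. The series converges in $H^1(\phi)$, hence
pointwise. Fix $x$ and put $m=\phi(x)$ and $m_0=\phi(0)$. For $t>0$ let
$r=e^{-t}$ and $T=\tanh(t/2)=(1-r)/(1+r)$. Mehler's formula reads
\[
 K_t:=m\sum_{k\ge0}e^{-kt}H_k(x)^2=\frac{1+T}{2\sqrt{2\pi T}}\,e^{-Tx^2/2}.
\]
We have $e^{-Tx^2/2}\le1-T+Te^{-x^2/2}$ by convexity, and
\[
 \frac{(1+T)\sqrt T}2=\frac{\sqrt{1-r}}{(1+r)^{3/2}}\le\frac{1-r/2}{1+r}.
\]
Since $dT/dt=(1-T^2)/2$, it follows that
\begin{equation}\label{eq:K}
 K_t\le\frac{m_0}{\sqrt T}\frac{dT}{dt}+m\Big(1-\frac{3r}{2(1+r)}\Big).
\end{equation}

\step{Upper bound on $q(x)$.}
For $s>0$ let $g(s)=\int_0^\infty e^{-st}K_t\,dt=m\sum_kH_k(x)^2/(k+s)$. By
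the Cauchy--Schwarz inequality, $q(x)\le g(s)(\eta^2+s)$. Using $t\ge2T$ and
$1+r\le2$ in \eqref{eq:K}, we get
\[
 2s\,g(s)\le\sqrt s\,\big(2\Phi(2\sqrt s)-1\big)+m+m\,\frac{2-s}{2+2s},
\]
where $\Phi$ is the standard Gaussian distribution function. Put
$\varepsilon=e^{-4s/\pi}$. A centered square in the plane has smaller Gaussian
measure than the centered disc of the same area. This gives P\'olya's bound
$(2\Phi(2\sqrt s)-1)^2\le1-\varepsilon^2$. Also
$(2-s)/(2+2s)\le e^{-4s/3}\le\varepsilon$, because on $[0,2)$ the logarithmic
derivative of the left side is $-\frac1{2-s}-\frac1{1+s}\le-\frac43$.
Therefore
\[
 2s\,g(s)\le m+\sqrt s\sqrt{1-\varepsilon^2}+m\varepsilon\le m+\sqrt{s+m^2}.
\]
The choice $s=\eta^2+2m\eta$ gives $g(s)\le1/(2\eta)$, and so
$q(x)\le m+\eta$.

\step{Lower bound on $q(x)$.}
If $\eta\ge m$, then $q(x)\ge m-\eta$ trivially, so assume $\eta<m$. By
\eqref{eq:K},
\[
 m\sum_{k\ge1}\frac{H_k(x)^2}k=\int_0^\infty(K_t-m)\,dt
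 \le2m_0-\tfrac32m\log2\le2m_0-m .
\]
As $m(2m_0-m)\le m_0^2$, the Cauchy--Schwarz inequality gives
$m|u(x)-c_0|\le m_0\eta$. Moreover $1-c_0^2\le\eta^2$ and
$c_0^2-u(x)^2\le2|c_0-u(x)|$. Hence
\[
 m-q(x)=m(1-c_0^2)+m\big(c_0^2-u(x)^2\big)\le(m_0^2+2m_0)\,\eta<\eta,
\]
since $m_0^2+2m_0<0.96$. This completes the proof. \qed

\end{document}
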